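\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs,hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Cl}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Gn}{\mathfrak G_n}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Minimax-Optimal Greedy Neural Learning\\ on Infinite-Dimensional Spaces}
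\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with a shallow network that reads $N$ coordinates of an infinite-dimensional input, has $m$ neurons, and is trained on $n$ examples. For a weighted variation ball and coordinates bounded by $1/j$, Bern\'a, Falc\'o and Mond\'ejar bounded the squared error by $O(N^{-1}+m^{-1}+\sqrt{\log\log n/n})$. Under the same hypotheses we obtain $O(N^{-1}+m^{-1}\log^{-3}m+n^{-1/2}\log^{-3/4}n)$. If the rescaled coordinates are independent and centered, with uniformly bounded densities, the minimax risk has exact order $N^{-2}+m^{-1}\log^{-7/2}m+n^{-1/2}\log^{-1}n$. Both results hold, with explicit exponents, for every envelope $j^{-s}$ with $s>1/2$. The estimator is fully-corrective greedy selection followed by greedy deletion, and it does not depend on $s$. We also treat Hilbert-valued responses and show that polynomially many statistical queries cannot achieve a polynomial rate.
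\end{abstract}

\section{Introduction}

A regression function of a curve or a field may depend on infinitely many coordinates. A network fitted to it reads only $N$ of them, contains $m$ neurons, and sees $n$ examples. To divide effort among these three resources, one needs to know what each limitation costs.

Bern\'a, Falc\'o and Mond\'ejar \cite{bfm} recently gave an upper bound for the three costs. Suppose that the coordinates have a square-summable envelope, that $|Y|\le B$, and that the regression function has weighted variation at most $V$. Their main result \cite[Theorem~8.1]{bfm} says that, with probability $1-\delta$, a fully-corrective greedy estimator has squared error at most
\begin{equation}\label{eq:old}
V^2\eta_N^2+\frac{16V^2}{m+3}
+C(B+V)V\frac{K+1+\sqrt{\log(2+\log n)}}{\sqrt n}
+C(B+V)^2\sqrt{\frac{\log(2/\delta)}n}.
\end{equation}
Here $\eta_N$ measures the discarded coordinates and $K$ bounds the norm of the input. They give no lower bound on the risk.

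We show that the width and sampling terms in \eqref{eq:old} can be improved for every envelope, and we find the optimal form of all three terms for a natural family of input laws. The table gives the rates for the envelope $1/j$, the motivating quasi-Polish example of \cite{bfm}.
\begin{center}
\begin{tabular}{llll}
\toprule
 & Resolution & Width & Sample size\\
\midrule
Bound \eqref{eq:old}, any law & $N^{-1}$ & $m^{-1}$ & $n^{-1/2}(\log\log n)^{1/2}$\\
Covering arguments, any law & $N^{-1}$ & $m^{-1}(\log m)^{-2}$ & $n^{-1/2}(\log n)^{-1/2}$\\
This paper, any law & $N^{-1}$ & $m^{-1}(\log m)^{-3}$ & $n^{-1/2}(\log n)^{-3/4}$\\
This paper, regular laws (optimal) & $N^{-2}$ & $m^{-1}(\log m)^{-7/2}$ & $n^{-1/2}(\log n)^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
A law is called regular if its rescaled coordinates are independent and centered and have uniformly bounded densities. An example is the uniform design whose truncation is simulated in \cite{bfm}. The gains in $m$ and $n$ are logarithmic, and our lower bounds show that they must be.

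The exponents come from the kink of the activation. Let the envelope be $j^{-s}$. We show that all neurons, after smoothing at scale $\tau=d^{-s-1/2}$, lie exponentially close to one linear space of dimension $e^{O(d)}$. When $d$ is a small multiple of $\log n$, learning this space has negligible cost. What remains of a neuron has height $\tau$ and is concentrated on a thin slab around its kink. For a regular law and the worst neurons, the slab has probability about $d^{-1/2}$, and its position is sensitive to about $\tau^{-1/s}$ coordinates. These three quantities determine both the upper and the lower bounds.

Several lines of earlier work are relevant. Compactness of a dictionary is known to improve the Monte Carlo rate for its convex hull: see \cite{makovoz} for sparse approximation, \cite{ckp} for entropy, \cite{bkp} for learning, and \cite{lisiegel} for orthogonal greedy algorithms. The second row of the table is what these covering ideas yield here. In fixed dimension, sharp approximation rates for ReLU variation spaces are due to Siegel and Xu \cite{siegelxu}, following \cite{bach,kb18}, and minimax rates are studied in \cite{parhinowak,lls}. Their constants depend on the dimension, so they do not settle a problem whose effective dimension grows with $m$ and $n$. In infinite dimension, Korolev \cite{korolev} proves Monte Carlo approximation rates, and Jiao \cite{jiao} obtains subpolynomial rates for a different class, defined by finitely many derivatives. We know of no earlier matching bounds for the present class. Borrowed techniques are credited where they are used.

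Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We decompose the dictionary into a low-dimensional part and a remainder with small norm and small Gaussian complexity (Theorem~\ref{thm:decomp}).
\item We show that greedy deletion exploits any such decomposition without knowing it and without leaving the variation ball (Lemma~\ref{lem:delete}).
\item We replace \eqref{eq:old} by an oracle inequality with smaller width, sampling and confidence terms (Theorem~\ref{thm:main}).
\item For each regular law, we prove matching lower bounds in $N$, $m$ and $n$ (Theorem~\ref{thm:minimax}) and a statistical-query lower bound (Proposition~\ref{prop:sq}).
\item We obtain the same sampling rates, in expectation, for Hilbert-valued responses (Theorem~\ref{thm:hilbert}).
\end{enumerate}

Sections~\ref{sec:setting} and~\ref{sec:atoms} describe the model. Sections~\ref{sec:complexity} and~\ref{sec:greedy} analyze the dictionary and the algorithm, and Section~\ref{sec:main} combines the two. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:hilbert} covers vector outputs.

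\section{Measurable setting and input regimes}\label{sec:setting}

Let $(\mathcal X,\mathcal A,\mu)$ be a probability space. We write $|\cdot|$ for Euclidean and $\ell^2$ norms, and $\norm\cdot$, $\ip\cdot\cdot_\mu$ for the norm and inner product of $L^2(\mu)$. A subscript $n$ denotes their empirical versions on an i.i.d.\ sample $X_1,\dots,X_n$ from $\mu$.

\begin{assumption}[Coordinate envelope]
The coordinates $h_j:\mathcal X\to\R$, $j\ge1$, are measurable, and $|h_j|\le\alpha_j$ for some $\alpha\in\ell^2$. We distinguish three regimes.
\begin{enumerate}[label=(\Alph*)]
\item \emph{General envelope.} Nothing more is assumed. This is the setting of \cite{bfm}.
\item \emph{Polynomial envelope.} We have $\alpha_j=j^{-s}$ with $s>1/2$, and $\mu$ is arbitrary.
\item \emph{Regular law.} In addition to (B), the variables $\xi_j=j^sh_j$ are independent and centered, with densities bounded by $L$.
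\end{enumerate}
\end{assumption}

Put $H=(h_j)_{j\ge1}$, $Z=(H,1)$ and $K=(1+|\alpha|^2)^{1/2}$. Let $H_N$ be $H$ with all coordinates beyond the $N$th set to zero, and let $Z_N=(H_N,1)$. The value $N=\infty$ is allowed. Constants $c,C>0$, including those implicit in $\asymp$, may change from line to line. They depend only on $\alpha$ in (A), on $s$ in (B), and on $(s,L)$ in (C). The suprema below are measurable by separability, as explained in \cite[Section~6]{bfm}.

We use the seminorm $|w|_\mu=\norm{\ip wH}$ and, in (B) and (C), the norm $|w|_*=(\sum_jj^{-2s}w_j^2)^{1/2}$.

\begin{lemma}[Linear forms under a regular law]\label{lem:regular}
In regime (C), $c|w|_*\le|w|_\mu\le|w|_*$. If $\sum_jj^{-s}|v_j|<\infty$, then $\E e^{\ip vH}\le e^{|v|_*^2/2}$. For $v,w\in\ell^2$ with $w\ne0$ and every interval $I$,
\[
\Prob(\ip wH\in I)\le\frac{C|I|}{|w|_*},
\qquad
\E\bigl[\ip vH^2\mathbf 1_{\{\ip wH\in I\}}\bigr]\le\frac{C|I|}{|w|_*}\,|v|_*^2 .
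\]
\end{lemma}

\begin{proof}
The first claim holds because $1/(12L^2)\le\E\xi_j^2\le1$. The second is Hoeffding's lemma. By \cite[Theorem~1.2]{rv}, if finitely many independent variables have densities bounded by $L$, then any linear combination with a unit coefficient vector has density bounded by $\sqrt2L$. Conditioning on the coordinates beyond a large index gives the probability bound.

For the last bound, assume $|v|_*=1$. Tilt $\mu$ by $e^{\pm\ip vH}$ and normalize. The normalizing constant is at most $\sqrt e$. Under the tilted law the $\xi_j$ are independent, with densities bounded by $eL$. Apply the probability bound to both tilted laws and use $t^2\le e^t+e^{-t}$.
\end{proof}

\section{Normalized atoms and coordinate truncation}\label{sec:atoms}

Following \cite{bfm}, let $\rho(t)=t_+/(1+t_+)$ and define, for $\theta=(w,b)\in\ell^2\oplus\R$,
\[
\psi_{\theta,N}=\frac{\rho(\ip\theta{Z_N})}{1+|\theta|},
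\qquad
\Cl_{N,V}=\Bigl\{\int\psi_{\theta,N}\,d\lambda(\theta):\ \norm\lambda_{\rm TV}\le V\Bigr\}.
\]
The class $\Cl_{N,V}$ is convex and its elements are bounded by $V$. The hypothesis of \eqref{eq:old} is that the regression function belongs to $\Cl_{\infty,V}$.

It is convenient to work with the ReLU atoms $\varphi_\theta=\ip\theta Z_+$ and the set $\Theta=\{(w,b):|w|\le1,\ |b|\le1\}$. Comparing activations through their second derivatives is a standard device; see \cite{limawu}.

\begin{lemma}[Equivalence with ReLU variation]\label{lem:relu}
Every $\psi_{\theta,N}$ equals $\int_\Theta\varphi_{\theta'}\,d\nu(\theta')$ for some $\nu$ with $\norm\nu_{\rm TV}\le2$. Conversely, $\int\varphi_\theta\,d\nu\in\Cl_{\infty,V}$ whenever $C\int|\theta|\,d|\nu|\le V$.
\end{lemma}

\begin{proof}
The function $p(u)=2(1+u)^{-3}$ is a probability density on $[0,\infty)$ with mean one. Differentiating twice shows that
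\[
\rho(t)=t_+-\int_0^\infty(t-u)_+\,p(u)\,du .
\]
By homogeneity, $\rho(\ip\theta{Z_N})$ is therefore a mixture of atoms indexed by $\Theta$, with total variation at most $|\theta|+\int(|\theta|+u)p(u)\,du=2|\theta|+1$.

Inverting the convolution gives $t_+=\int\rho(t-u)\,U(du)$, where $U=\sum_{j\ge0}p^{*j}$. Moreover $U([0,K])\le\sum_j(2K)^j/j!=e^{2K}$. If $|\theta|=1$ and $t=\ip\theta Z$, only $u\le K$ contributes. Thus $\varphi_\theta$ is a mixture of normalized atoms with mass at most $(2+K)e^{2K}$. Rescale and integrate in $\theta$.
\end{proof}

The resolution term in \eqref{eq:old} involves $\eta_N^2=\E|H-H_N|^2$. We use the smaller quantity
\[
\kappa_N=\sup_{|w|\le1}\norm{\ip w{H-H_N}}\le\eta_N .
\]

\begin{lemma}[Truncation]\label{lem:trunc}
If $f\in\Cl_{\infty,V}$, then $\dist(f,\Cl_{N,V})\le V\kappa_N$ in $L^2(\mu)$. Moreover $\kappa_N^2\le N^{1-2s}/(2s-1)$ in (B), and $\kappa_N^2\le N^{-2s}$ in (C).
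\end{lemma}

\begin{proof}
Since $\rho$ is $1$-Lipschitz, $\norm{\psi_{\theta,\infty}-\psi_{\theta,N}}\le\kappa_N$. Integrate this against a measure representing $f$. The bounds on $\kappa_N$ follow from $\eta_N^2\le\sum_{j>N}j^{-2s}$ and from $|w|_\mu\le|w|_*$, respectively.
\end{proof}

\section{Gaussian complexity modulo a finite-dimensional space}\label{sec:complexity}

Let $g_1,\dots,g_n$ be independent standard Gaussian variables, independent of the sample. Define
\[
\Gn(\F)=\E\sup_{f\in\F}\Bigl|\frac1{\sqrt n}\sum_{i=1}^ng_if(X_i)\Bigr|,
\qquad
\Lambda(\varepsilon)=\sum_{j\ge0}\log\Bigl(1+\frac{\alpha_j^2}{\varepsilon^2}\Bigr),
\]
where $\alpha_0=1$. Gaussian contraction gives $\Gn(\{\varphi_\theta:\theta\in\Theta\})\le3K$. By dominated convergence, $\varepsilon^2\Lambda(\varepsilon)\to0$ as $\varepsilon\to0$. In (B) and (C), comparison with an integral gives $\Lambda(\varepsilon)\le C\varepsilon^{-1/s}$ for all $\varepsilon>0$. The next three lemmas are routine.

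\begin{lemma}[Entropy of an ellipsoid]\label{lem:entropy}
Let $\Sigma$ be a positive semidefinite operator on $\ell^2$ with $\Sigma_{jj}\le\alpha_j^2$. A subset of the unit ball that is $\varepsilon$-separated for the seminorm $\ip w{\Sigma w}^{1/2}$ has at most $e^{C\Lambda(\varepsilon)}$ points.
\end{lemma}

\begin{proof}
Apply $\Sigma^{1/2}$ and project onto the eigenvectors with eigenvalue $\lambda_j>\varepsilon^2/16$. The images are $\varepsilon/2$-separated in an ellipsoid with semiaxes $\sqrt{\lambda_j}>\varepsilon/4$. Comparing volumes bounds their number by the product of the factors $8\sqrt{\lambda_j}/\varepsilon$. The logarithm of this product is at most $C\log\det(I+\Sigma/\varepsilon^2)$, which is at most $C\Lambda(\varepsilon)$ by Hadamard's inequality.
\end{proof}

For $0<\varepsilon\le1$, let $W_\varepsilon$ be a maximal $\varepsilon$-separated subset of the unit ball for $|\cdot|_\mu$, chosen to contain $0$. Put $\Theta_\varepsilon=W_\varepsilon\times(\varepsilon\mathbb Z\cap[-1,1])$, so that $\log|\Theta_\varepsilon|\le C\Lambda(\varepsilon)$. For $\theta\in\Theta$, let $\bar\theta\in\Theta_\varepsilon$ be a nearest point in each factor.

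\begin{lemma}[Discretization]\label{lem:net}
We have $\norm{\varphi_\theta-\varphi_{\bar\theta}}\le2\varepsilon$ and
\[
\Gn(\{\varphi_\theta-\varphi_{\bar\theta}:\theta\in\Theta\})
\le C\sqrt{\Lambda(\varepsilon)}\Bigl(\varepsilon+\frac1{\varepsilon\sqrt n}\Bigr).
\]
\end{lemma}

\begin{proof}
All differences $\theta-\bar\theta$ lie in $U=\{(w,b):|w|\le2,\ |w|_\mu\le\varepsilon,\ |b|\le\varepsilon\}$, which gives the first claim. Condition on the sample. Apply Gaussian contraction on each set where $\bar\theta$ is constant, and Gaussian concentration to take the maximum over these sets. The complexity is then at most
\[
2\,\Gn(\{\ip vZ:v\in U\})+C\sqrt{\Lambda(\varepsilon)}\;\E\sup_{v\in U}\norm{\ip vZ}_n .
\]
Let $\Sigma=\E\,H\otimes H$. On $U$ we have $\ip w{(I+\Sigma/\varepsilon^2)w}\le5$. By Cauchy--Schwarz, the first term is at most
\[
C\bigl(\tr\Sigma(I+\Sigma/\varepsilon^2)^{-1}\bigr)^{1/2}+C\varepsilon\le C\varepsilon\sqrt{\Lambda(\varepsilon)},
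\]
where we used $t/(1+t)\le\log(1+t)$. The empirical version of $\Sigma$ has expected Hilbert--Schmidt error at most $K^2/\sqrt n$. The expectation in the second term is therefore at most $C(\varepsilon+n^{-1/4})$. Finally, $n^{-1/4}\le\varepsilon+1/(\varepsilon\sqrt n)$.
\end{proof}

\begin{lemma}[Finite classes]\label{lem:finite}
Let $\F$ be a finite class of functions bounded by $A$, and let $\mathcal N(u)$ be the covering number of $\F\cup\{0\}$ in $L^2(\mu)$ at radius $u$. Then
\[
\Gn(\F)\le C\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+\frac{CA\log(2|\F|)}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
If $|f|\le2A$, then $\E\exp\bigl(n(\norm f_n^2-2\norm f^2)/(4A^2)\bigr)\le1$, because $e^t\le1+2t$ on $[0,1]$. Let $\zeta^2$ be the maximum of $\norm{f-f'}_n^2-2\norm{f-f'}^2$ over $f,f'\in\F\cup\{0\}$. It follows that $\E\zeta^2\le CA^2\log(2|\F|)/n$. A $u$-net in $L^2(\mu)$ is an empirical $(\sqrt2u+\zeta)$-net. Now apply Dudley's inequality conditionally on the sample, and bound the covering numbers at radii below $\zeta$ by $|\F|+1$.
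\end{proof}

For an integer $d\ge2$, let $\varepsilon_d\in(0,1)$ solve $\Lambda(\varepsilon_d)=d\Lambda(1)$, and set
\[
(\varrho_d,\omega_d)=
\begin{cases}
(\varepsilon_d,\ \varepsilon_d\sqrt d)&\text{in (A)},\\
(d^{-s-1/2},\ d^{-s+1/(4s)})&\text{in (B)},\\
(d^{-s-3/4},\ d^{-s-1/4+1/(4s)})&\text{in (C)}.
\end{cases}
\]
In each regime both sequences tend to zero.

\begin{theorem}[Decomposition of the dictionary]\label{thm:decomp}
For every $d\ge2$ there is a linear space $E_d$ of bounded measurable functions, with $\dim E_d\le e^{Cd}$, and a decomposition $\varphi_\theta=p_\theta+r_\theta$ for $\theta\in\Theta$, with $p_\theta\in E_d$, such that for all $n$
\begin{equation}\label{eq:decomp}
\boxed{\ \sup_{\theta\in\Theta}\norm{r_\theta}\le C\varrho_d,
\qquad
\Gn(\{r_\theta:\theta\in\Theta\})\le C\omega_d+\frac{e^{Cd}}{\sqrt n}.\ }
\end{equation}
\end{theorem}

\begin{proof}
In (A), take $\varepsilon=\varepsilon_d$ and $p_\theta=\varphi_{\bar\theta}$. The claim follows from Lemma~\ref{lem:net}, since $1/\varepsilon\le e^{\Lambda(\varepsilon)}$. This is the classical covering argument.

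For (B) and (C), put $q=1-1/(2s)\in(0,1)$ and $\varepsilon=d^{-(s+1)/q}$. Both $\varepsilon$ and $\varepsilon\sqrt{\Lambda(\varepsilon)}$ are $O(d^{-s-1})$, and $\sqrt{\Lambda(\varepsilon)}/\varepsilon\le d^C$. By Lemma~\ref{lem:net}, it suffices to construct the decomposition on $\Theta_\varepsilon$ and then set $p_\theta=p_{\bar\theta}$. Note that $\log|\Theta_\varepsilon|\le d^C$ and that only $d^C$ biases occur. We include the constants in $E_d$, which takes care of the atoms with $w=0$.

\paragraph{Groups and anchors.}
For $i\ge0$ let
\[
\sigma_i=2^{-i}d^{-s},\qquad \tau_i=2^{-i(1-q/2)}d^{-s-1/2}.
\]
In (B), all parameters belong to group $0$. In (C), $(w,b)$ belongs to group $0$ if $|w|_*>\sigma_0/2$, and to group $i\ge1$ if $\sigma_i/2<|w|_*\le\sigma_i$. In that case $|w|_*\ge|w|_\mu\ge\varepsilon$. Thus only $O(\log d)$ groups occur, and $\tau_i\ge d^{-C}$ for each of them.

By Lemma~\ref{lem:entropy}, the unit ball has a $\sigma_0$-net for $|\cdot|_*$ with at most $e^{Cd}$ points. In group $0$, let the anchor $w_0$ be a point of this net nearest to $w$. In the other groups let $w_0=0$. Then, in group $i$, the vector $v=w-w_0$ satisfies
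\begin{equation}\label{eq:v}
|v|\le2,\qquad |v|_*\le\sigma_i\le\tau_i\sqrt d .
\end{equation}

\paragraph{Smoothing.}
Fix a real even Schwartz function $k$ with $\int k=1$ and Fourier transform supported in $[-1,1]$. Let $S(t)=\int(t-u)_+k(u)\,du$. Since $S''=k$, the function $S$ is entire and
\begin{equation}\label{eq:S}
|S(z)|\le C(1+|z|)^2e^{|\operatorname{Im}z|}\quad(z\in\mathbb C),
\qquad
\sup_{l\ge0}|S^{(l)}(t)|\le C(1+|t|)\quad(t\in\R).
\end{equation}
The difference $\Delta(t)=t_+-S(t)$ equals $-\int_{|t|}^\infty(u-|t|)k(u)\,du$. It is continuous, and $|\Delta(t)|+|\Delta'(t)|\le C\Omega(t)$ for $t\ne0$, where $\Omega(t)=(1+|t|)^{-2}$. Treating $|t-t'|\le1$ and $|t-t'|>1$ separately, we obtain
\begin{equation}\label{eq:kink}
|\Delta(t)-\Delta(t')|\le C|t-t'|\bigl(\Omega(t)+\Omega(t')\bigr).
\end{equation}
For $\theta$ in group $i$, write $\tau=\tau_i$ and
\[
\varphi_\theta=S_\theta+\Delta_\theta,\qquad
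S_\theta=\tau S(\ip\theta Z/\tau),\qquad
\Delta_\theta=\tau\Delta(\ip\theta Z/\tau).
\]

\paragraph{The space $E_d$.}
We approximate $S_\theta$ by an anisotropic Taylor expansion, a technique from the approximation of holomorphic maps \cite{cohendevore}. Let
\[
\beta_j=\max(1,j/d)^{sq/2},\qquad \ell_j=1+\lfloor\log_2\beta_j\rfloor,
\]
so that $\beta_j\le2^{\ell_j}\le2\beta_j$. Let $I_R$ be the set of multi-indices $\nu$ with $\sum_j\ell_j\nu_j\le R$. With $a=4/(sq)$ we have $2^{-a\ell_j}\le\min(1/2,(d/j)^2)$, and hence
\begin{equation}\label{eq:count}
|I_R|\le2^{aR}\prod_j(1-2^{-a\ell_j})^{-1}\le e^{C(R+d)}.
\end{equation}
Put $t_0=b+\ip{w_0}H$, which is bounded by $C$, and define
\[
y(z)=\frac1\tau\sum_jz^{\ell_j}v_jh_j,
\qquad
F(z)=\tau S\bigl(t_0/\tau+y(z)\bigr).
\]
Since $sq=s-1/2$, Cauchy--Schwarz and \eqref{eq:v} give
\begin{equation}\label{eq:l1}
\sum_j\beta_jj^{-s}|v_j|
\le\sqrt d\,|v|_*+2\Bigl(\sum_{j>d}(j/d)^{s-1/2}j^{-2s}\Bigr)^{1/2}
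\le Cd^{1/2-s}.
\end{equation}
At each input, therefore, $F$ is holomorphic on $|z|<2$ and continuous on $|z|\le2$, and $F(1)=S_\theta$. Its Taylor polynomial of order $R$ at $0$, evaluated at $1$, is
\begin{equation}\label{eq:p}
p_\theta=\tau\sum_{\nu\in I_R}S^{(\sum_j\nu_j)}(t_0/\tau)\prod_j\frac{(v_jh_j/\tau)^{\nu_j}}{\nu_j!}.
\end{equation}
Let $E_d$ be spanned by the constants and the functions $S^{(\sum_j\nu_j)}(t_0/\tau_i)\prod_jh_j^{\nu_j}$, as the group, the anchor, the bias and $\nu\in I_R$ vary. We will take $R=O(d)$, so \eqref{eq:count} gives $\dim E_d\le e^{Cd}$.

\paragraph{The Taylor remainder.}
We claim that $\norm{F(z)}\le e^{C_0d}$ for $|z|=2$, with $C_0$ independent of $\theta$ and $d$. By \eqref{eq:S}, $|F(z)|\le C\tau^{-1}e^{2|y(z)|}$. In (B), \eqref{eq:l1} gives $|y(z)|\le Cd$, which proves the claim. In (C), note that $\beta_j^{4/q}j^{-2s}\le j^{-2s}+d^{-2s}$. H\"older's inequality and \eqref{eq:v} then give
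\[
\sum_j\beta_j^2j^{-2s}v_j^2
\le|v|_*^{2-q}\Bigl(\sum_j\beta_j^{4/q}j^{-2s}v_j^2\Bigr)^{q/2}
\le\sigma_i^{2-q}(5\sigma_0^2)^{q/2}=5^{q/2}\tau_i^2d .
\]
So the real and imaginary parts of $y(z)$ are linear forms $\ip{v'}H$ with $|v'|_*^2\le Cd$, and the claim follows from the exponential bound in Lemma~\ref{lem:regular}.

By Cauchy's formula and Minkowski's inequality, $\norm{S_\theta-p_\theta}\le2^{-R}e^{C_0d}$. Choose $R=O(d)$ so that this is at most $e^{-d}$.

We also need a pointwise bound. For $u\ge0$ we have $u^l/l!\le(u^{2l}/l!)^{1/2}\le e^{u^2/2}$. By \eqref{eq:v}, each product in \eqref{eq:p} is thus at most $e^{d/2}$ in absolute value. With \eqref{eq:S} and \eqref{eq:count}, this gives $|S_\theta-p_\theta|\le e^{Cd}$. Lemma~\ref{lem:finite} now yields
\[
\Gn(\{S_\theta-p_\theta\})\le d^Ce^{-d}+e^{Cd}/\sqrt n .
\]
Hence the functions $S_\theta-p_\theta$ satisfy both bounds in \eqref{eq:decomp}.

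\paragraph{The kink.}
Put $\gamma_0=1$ in (B), and $\gamma_i=\tau_i/\sigma_i=2^{iq/2}d^{-1/2}$ in (C). For $\theta,\theta'$ in group $i$,
\begin{equation}\label{eq:increments}
\norm{\Delta_\theta}\le C\sqrt{\gamma_i}\,\tau_i,
\qquad
\norm{\Delta_\theta-\Delta_{\theta'}}\le C\sqrt{\gamma_i}\,\bigl(|w-w'|_\mu+|b-b'|\bigr).
\end{equation}
In (B), this holds because $\Delta$ is bounded and Lipschitz. In (C), split the range of $\ip\theta Z$ into intervals of length $\tau_i$ and apply Lemma~\ref{lem:regular} on each. Since $|w|_*>\sigma_i/2$, summing gives
\[
\E\bigl[(b''+\ip{w''}H)^2\,\Omega(\ip\theta Z/\tau_i)^2\bigr]\le C\gamma_i\bigl(|b''|^2+|w''|_\mu^2\bigr)
\]
for every $(w'',b'')$, and likewise with $\theta'$ in place of $\theta$. Then \eqref{eq:increments} follows from $|\Delta|\le C\Omega$ and \eqref{eq:kink}.

By \eqref{eq:increments} and Lemma~\ref{lem:entropy}, the entropy integral of the functions $\Delta_\theta$ in group $i$ is at most
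\[
C\int_0^{C\sqrt{\gamma_i}\tau_i}(u/\sqrt{\gamma_i})^{-1/(2s)}\,du\le C\sqrt{\gamma_i}\,\tau_i^q .
\]
Apply Lemma~\ref{lem:finite} to each group and sum. This gives
\[
\Gn(\{\Delta_\theta\})\le C\sum_i\sqrt{\gamma_i}\,\tau_i^q+d^C/\sqrt n .
\]
In both regimes, $\sqrt{\gamma_0}\,\tau_0=\varrho_d$ and $\sqrt{\gamma_0}\,\tau_0^q=\omega_d$. For the other groups in (C),
\[
\sqrt{\gamma_i}\,\tau_i=2^{-i(1-3q/4)}\varrho_d\le\varrho_d,
\qquad
\sqrt{\gamma_i}\,\tau_i^q=2^{-iq(3/4-q/2)}\omega_d\le2^{-iq/4}\omega_d .
\]
So the functions $\Delta_\theta$ also satisfy \eqref{eq:decomp}. Since $r_\theta=(S_\theta-p_\theta)+\Delta_\theta$, the theorem follows.
\end{proof}

\section{Fully-corrective greedy regression with deletion}\label{sec:greedy}

Let $(X_i,Y_i)_{i\le n}$ be i.i.d.\ copies of $(X,Y)$, where $X\sim\mu$. Put $R_n(u)=n^{-1}\sum_i(Y_i-u(X_i))^2$ and $R_n^*=\inf_{\Cl_{N,V}}R_n$. For a list $A=(\theta_1,\dots,\theta_k)$, let $u_A$ minimize $R_n$ over the sums $\sum_ia_i\psi_{\theta_i,N}$ with $\sum_i|a_i|\le V$.

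\paragraph{Forward phase.}
Start from the empty list. Repeatedly append a parameter that maximizes $|\sum_i(Y_i-u_A(X_i))\psi_{\theta,N}(X_i)|$. This is the algorithm of \cite{bfm}, and as there we assume that the maximization is exact. The fit $u_T$ after $T$ steps obeys the Frank--Wolfe bound (\cite[Proposition~7.1]{bfm}; see also \cite{jaggi})
\begin{equation}\label{eq:fw}
R_n(u_T)-R_n^*\le\frac{16V^2}{T+3}.
\end{equation}

\paragraph{Backward phase.}
After $T=m^2$ forward steps, repeatedly delete the entry whose removal gives the smallest refitted value $R_n(u_A)$. Stop when $m$ entries remain, and call the resulting fit $\widehat f_{m,N}$. It has at most $m$ neurons and belongs to $\Cl_{N,V}$.

Forward--backward selection is a familiar scheme \cite{zhang}. Removing atoms while preserving moments goes back to Carath\'eodory and underlies recent work on positive quadrature \cite{hol,nsu}. In the next lemma the moments appear only in the analysis.

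\begin{lemma}[Cost of one deletion]\label{lem:delete}
A backward step from a list of length $k\ge2$ increases $R_n$ by at most $4V^2/k^2$. Suppose further that every $\psi_{\theta,N}$ is within $\varrho$ of a subspace $E\subset L^2(\mu)$ of dimension at most $M$, and that $k\ge8(M+1)$. Then the increase is at most
\[
\frac{32V^2}{k^2}\bigl(\varrho^2+2\sqrt{M+1}\,\zeta_n\bigr),
\qquad
\zeta_n=\sup_{\theta,\theta'}\bigl|\ip{\psi_{\theta,N}}{\psi_{\theta',N}}_n-\ip{\psi_{\theta,N}}{\psi_{\theta',N}}_\mu\bigr|.
\]
\end{lemma}

\begin{proof}
Write $u_A=\sum_ia_i\phi_i$ with $a_i\ge0$ and $\phi_i=\pm\psi_{\theta_i,N}$. If some $a_i$ vanishes, deletion is free, so assume that none does. Suppose that $y\in[-1,1]^k$ satisfies $\sum_iy_ia_i=0$ and $y_j=1$, and let $z=\sum_iy_ia_i\phi_i$. Then $u_A+tz$ is feasible for $|t|\le1$, so the derivative of $R_n$ in the direction $z$ vanishes at $u_A$. Therefore $R_n(u_A-z)=R_n(u_A)+\norm z_n^2$. Since $u_A-z$ does not use entry $j$, the step costs at most $\norm z_n^2$. The first claim follows by taking $z=a_j(\phi_j-\phi_i)$, with $a_j$ the smallest coefficient and $i\ne j$.

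For the second claim, let $J$ index the $l=\lceil k/2\rceil$ smallest coefficients. Each of them is at most $a=2V/k$. Let $\Pi$ be the orthogonal projection of $\R^J$ onto
\[
\Bigl\{y:\ \sum_iy_ia_i=0,\quad\sum_iy_ia_i\phi_i\perp E\text{ in }L^2(\mu)\Bigr\}.
\]
Since $\tr(I-\Pi)\le M+1\le l/4$, at least $l/2$ indices satisfy $\Pi_{jj}\ge1/2$. For such $j$, let $y$ be the $j$th column of $\Pi$ divided by $\Pi_{jj}$. Then $y_j=1$ and $\sum_{i\ne j}y_i^2=1/\Pi_{jj}-1\le1$, so $y$ is admissible. Let $z_j$ be the corresponding function.

Let $\Gamma$ and $\Gamma_n$ be the population and empirical Gram matrices of $(a_i\phi_i)_{i\in J}$. Then $\sum_j\norm{z_j}_n^2\le4\tr(\Pi\Gamma_n)$. Projecting each $\phi_i$ onto $E^\perp$ does not change the quadratic form of $\Gamma$ on the range of $\Pi$. Hence $\tr(\Pi\Gamma)\le la^2\varrho^2$. The entries of $D=\Gamma_n-\Gamma$ are bounded by $a^2\zeta_n$, so
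\[
\tr(\Pi D)\le|\tr D|+\norm{I-\Pi}_{\rm HS}\norm D_{\rm HS}\le2\sqrt{M+1}\,la^2\zeta_n .
\]
Averaging over the admissible indices $j$ proves the claim.
\end{proof}

\section{End-to-end oracle inequality}\label{sec:main}

Assume $|Y|\le B$. Write $f_\star(x)=\E[Y\mid X=x]$, $G=B+V$ and $n_*=nV^2/G^2$.

We use the following consequence of \cite[Theorem~3.3]{bbm}, where $P$ and $P_n$ denote the true and empirical means and the $\epsilon_i$ are independent random signs. Let $\F$ consist of functions bounded by $A$ with $\operatorname{Var}f\le A\,Pf$. Let $\Psi>0$ be nondecreasing on $(0,\infty)$, with $\Psi(r)/\sqrt r$ nonincreasing, and suppose that
\[
\Psi(r)\ge A\,\E\sup_{f\in\F:\,APf\le r}\frac1n\sum_i\epsilon_if(X_i,Y_i).
\]
Let $r^*$ be the fixed point of $\Psi$. Then, with probability at least $1-\delta$ and a universal $C$,
\begin{equation}\label{eq:bbm}
Pf\le2(P_nf)_++C\Bigl(\frac{r^*}A+\frac{A\log(1/\delta)}n\Bigr)\qquad\text{for all }f\in\F.
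\end{equation}
To bound $\Psi$ we project away a finite-dimensional space, as is done for the span of a net in \cite{bkp}.

\begin{proposition}[Localization]\label{prop:local}
Suppose that $\varphi_\theta=p_\theta+r_\theta$ for $\theta\in\Theta$, where the $p_\theta$ lie in a function space $E$ of dimension $M$ and $\Gn(\{r_\theta\})\le W$. With probability at least $1-\delta$, every $u\in\Cl_{N,V}$ satisfies
\[
\norm{u-f_\star}^2\le\dist(f_\star,\Cl_{N,V})^2+2\bigl(R_n(u)-R_n^*\bigr)
+C\Bigl(\frac{GVW}{\sqrt n}+G^2\frac{M+\log(2/\delta)}n\Bigr),
\]
where $C$ is universal.
\end{proposition}

\begin{proof}
Let $u^\circ$ be the projection of $f_\star$ onto the $L^2(\mu)$ closure of $\Cl_{N,V}$. It is an almost everywhere limit of elements of $\Cl_{N,V}$. So we may take $|u^\circ|\le V$, and $R_n(u^\circ)\ge R_n^*$ almost surely. Define
\[
\Phi(t)=\E\sup_f\Bigl|\frac1n\sum_i\epsilon_if(X_i)\Bigr|,
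\]
where $f$ ranges over the functions $u-u^\circ$ with $u\in\Cl_{N,V}$ and $\norm{u-u^\circ}\le t$.

Replacing the signs by the Gaussian vector $g$ costs a universal factor. Identify functions with their vectors of sample values, and let $Q$ be the orthogonal projection of $\R^n$ whose kernel is $E+\R u^\circ$. By Lemma~\ref{lem:relu},
\[
|\ip gf|\le|(I-Q)g|\,\sqrt n\,\norm f_n+2V\sup_\theta|\ip{Qg}{r_\theta}| .
\]
Given the sample, $Qg=\E[g\mid Qg]$. By Jensen's inequality, the last supremum has expectation at most $\sqrt n\,W$. Symmetrization and contraction give $\E\sup_f\norm f_n^2\le t^2+CV\Phi(t)$. Consequently
\[
\Phi(t)\le C\sqrt{\frac{M+1}n}\bigl(t+\sqrt{V\Phi(t)}\bigr)+\frac{CVW}{\sqrt n},
\]
and solving this inequality gives
\[
\Phi(t)\le\bar\Phi(t):=C\Bigl(t\sqrt{\frac{M+1}n}+\frac{V(M+1)}n+\frac{VW}{\sqrt n}\Bigr).
\]

Now let $l_u=(Y-u(X))^2-(Y-u^\circ(X))^2$. Then $|l_u|\le G^2$ and $|l_u|\le2G|u-u^\circ|$. By convexity,
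\[
Pl_u=\norm{u-f_\star}^2-\norm{u^\circ-f_\star}^2\ge\norm{u-u^\circ}^2 .
\]
Thus \eqref{eq:bbm} applies with $A=4G^2$. By contraction we may take $\Psi(r)=8G^3\bar\Phi(\sqrt r/(2G))$. Its fixed point is at most $C(G^4(M+1)/n+G^3VW/\sqrt n)$. Since $P_nl_u\le R_n(u)-R_n^*$, the claim follows.
\end{proof}

\begin{theorem}[Improved greedy learning bound]\label{thm:main}
Let $|Y|\le B$, $V>0$ and $N,m,n\ge1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\boxed{\
\norm{\widehat f_{m,N}-f_\star}^2\le\dist(f_\star,\Cl_{N,V})^2
+C\Bigl(\frac{V^2\fa(m)}m+\frac{GV\fb(n_*)}{\sqrt n}+\frac{G^2\log(2/\delta)}n\Bigr).\ }
\end{equation}
In regime (A), $\fa$ and $\fb$ are bounded functions that depend only on $\alpha$ and tend to zero at infinity. In the other regimes,
\[
\begin{array}{lll}
\text{(B):}&\fa(m)=\log(2+m)^{-2s-1},&\fb(t)=\log(2+t)^{-s+\frac1{4s}},\\[3pt]
\text{(C):}&\fa(m)=\log(2+m)^{-2s-\frac32},&\fb(t)=\log(2+t)^{-s-\frac14+\frac1{4s}},
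\end{array}
\]
where $\log(x)^a$ means $(\log x)^a$. If $f_\star\in\Cl_{\infty,V}$, the first term in \eqref{eq:main} is at most $V^2\kappa_N^2\le V^2\eta_N^2$. The forward iterate $u_m$ of \cite{bfm} satisfies \eqref{eq:main} with $\fa$ replaced by $1$.
\end{theorem}

\begin{proof}
Let $d(t)=\max\{2,\lfloor c\log(2+t)\rfloor\}$. Choose $c$ so small that, for $d=d(t)$, both occurrences of $e^{Cd}$ in Theorem~\ref{thm:decomp} are $O((2+t)^{1/4})$. It suffices to prove \eqref{eq:main} with
\[
\fa(m)=\varrho_{d(m)}^2+m^{-1/2},\qquad \fb(t)=\omega_{d(t)}+(2+t)^{-1/4},
\]
because these functions have the stated orders.

Apply Proposition~\ref{prop:local} with $E=E_{d(n_*)}$ and confidence level $1-\delta/2$. Its last term is at most a constant times
\[
\frac{GV\omega_{d(n_*)}}{\sqrt n}+\frac{G^2(2+n_*)^{1/4}}n+\frac{G^2\log(2/\delta)}n .
\]
We have $(2+t)^{1/4}\le(\sqrt2+\sqrt t)(2+t)^{-1/4}$ and $G^2\sqrt{n_*}/n=GV/\sqrt n$. So this expression is bounded by a multiple of the last two terms of \eqref{eq:main}. Together with \eqref{eq:fw}, this proves the claim for $u_m$.

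It remains to bound $R_n(\widehat f_{m,N})-R_n^*$. By Lemma~\ref{lem:relu}, the normalized dictionary has Gaussian complexity at most $6K$. Write $4\psi\psi'=(\psi+\psi')^2-(\psi-\psi')^2$ and apply symmetrization, contraction and the bounded-differences inequality. This gives $\zeta_n^2\le C\log(2/\delta)/n$ with probability at least $1-\delta/2$.

By Lemma~\ref{lem:relu} and Theorem~\ref{thm:decomp}, the space $E_{d(m)}$ satisfies the hypothesis of Lemma~\ref{lem:delete} with $\varrho\le C\varrho_{d(m)}$ and $M+1\le Cm^{1/4}$. When $m$ exceeds a constant $m_0$, we have $m\ge8(M+1)$. Summing the deletion costs over $k>m$ and adding \eqref{eq:fw}, we get
\[
R_n(\widehat f_{m,N})-R_n^*
\le\frac{16V^2}{m^2}+\frac{CV^2}m\bigl(\varrho_{d(m)}^2+m^{1/8}\zeta_n\bigr)
\le CV^2\Bigl(\frac{\fa(m)}m+\zeta_n^2\Bigr).
\]
For $m\le m_0$, the same final bound follows from the first claim of Lemma~\ref{lem:delete}. This proves \eqref{eq:main}. The bound on the first term is Lemma~\ref{lem:trunc}.
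\end{proof}

\begin{remark}[Universal constants]
One may also take $E=\{0\}$ and $W=3K$ in Proposition~\ref{prop:local}. This recovers \eqref{eq:old} up to universal constants, without the iterated logarithm and with the confidence term $G^2\log(2/\delta)/n$.
\end{remark}

\begin{corollary}[Quasi-Polish envelope]\label{cor:qp}
Let $|h_j|\le1/j$, $f_\star\in\Cl_{\infty,V}$ and $m,n\ge2$. For every $\mu$, with probability at least $1-\delta$,
\[
\norm{\widehat f_{m,N}-f_\star}^2\le C_{B,V}\Bigl(\frac1N+\frac1{m(\log m)^3}+\frac1{\sqrt n(\log n)^{3/4}}+\frac{\log(2/\delta)}n\Bigr).
\]
For a regular law the bound becomes
\[
C_{B,V,L}\Bigl(\frac1{N^2}+\frac1{m(\log m)^{7/2}}+\frac1{\sqrt n\log n}+\frac{\log(2/\delta)}n\Bigr).
\]
\end{corollary}

\section{Matching lower bounds}\label{sec:lower}

Throughout this section $\mu$ is a fixed regular law. Nearly orthogonal ridge functions are the usual source of lower bounds for variation classes \cite{makovoz,kb17,siegelxu}. Our family uses two blocks of coordinates. A block of length $d$ makes the functions nearly orthogonal, and a much longer block carries the information to be estimated.

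\subsection{A two-block family of ridge functions}

Fix a nonzero real even Schwartz function $\chi$ whose Fourier transform is supported in $\{1\le|u|\le2\}$. Put $\tau=d^{-s-1/2}$ and $D=\lceil d^{1+1/(2s)}\rceil$. For $\sigma\in\{\pm1\}^d$ and $z\in\{\pm1\}^D$, define
\[
T_\sigma=\sum_{j=1}^d\sigma_j\xi_j,\qquad
U_z=\frac1{\sqrt D}\sum_{j=1}^Dz_j\xi_{d+j},\qquad
\chi_{\sigma,z}=\chi(T_\sigma+U_z).
\]
Let $\mathcal S\subset\{\pm1\}^d$ be a maximal set in which distinct elements satisfy $|\ip\sigma{\sigma'}|\le d/2$. By Hoeffding's inequality, $|\mathcal S|\ge e^{d/8}/2$.

\begin{lemma}[Geometry of the family]\label{lem:family}
There is $d_0$ such that the following hold for $d\ge d_0$, $\sigma,\sigma'\in\mathcal S$ and all $z,z'$.
\begin{enumerate}[label=(\roman*)]
\item $c_0\tau\chi_{\sigma,z}\in\Cl_{\infty,1}$ for a constant $c_0>0$.
\item $\norm{\chi_{\sigma,z}}^2\asymp d^{-1/2}$. If $z$ and $z'$ differ in $l$ places, then $\norm{\chi_{\sigma,z}-\chi_{\sigma,z'}}^2\ge cd^{-1/2}l/D$.
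\item If $\sigma\ne\sigma'$, then $|\ip{\chi_{\sigma,z}}{\chi_{\sigma',z'}}_\mu|\le Ce^{-cd}$.
\item For each atom $\psi_{\theta,N}$, all but at most one $\sigma\in\mathcal S$ satisfy $\max_z|\ip{\chi_{\sigma,z}}{\psi_{\theta,N}}_\mu|\le Ce^{-cd}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $T_\sigma+U_z=\ip wH$ with $|w|^2\le d^{2s+1}+(d+D)^{2s}\le C\tau^{-2}$. Since $\chi(t)=\int(t-u)_+\chi''(u)\,du$, Lemma~\ref{lem:relu} gives (i).

The other parts use the bound
\begin{equation}\label{eq:char}
|\E e^{\mathrm iu\xi_j}|\le\exp\bigl(-c\min(1,u^2)\bigr).
\end{equation}
To prove it, write the left side as $\E\cos(u\xi_j-a)$ for a suitable $a$. The set of $t\in[-1,1]$ for which $ut-a$ is within $\min(1,|u|)/(10L)$ of $2\pi\mathbb Z$ has length at most $1/(2L)$. So the cosine is at most $1-c\min(1,u^2)$ with probability at least $1/2$.

\paragraph{Norms and distances.}
Let $v=\operatorname{Var}T_\sigma\in[cd,d]$. Because the summands are bounded, the characteristic function of $T_\sigma/\sqrt v$ tends to $e^{-u^2/2}$ as $d\to\infty$, uniformly in $\sigma$ and in the law. By \eqref{eq:char} it is bounded by $e^{-cu^2}$ for $|u|\le\sqrt v$. The integral of its modulus over $|u|>\sqrt v$ is at most $2\pi L\sqrt v\,e^{-c(d-2)}$, by Plancherel's theorem applied to two of the factors. By Fourier inversion, the density of $T_\sigma/\sqrt v$ converges uniformly to the Gaussian density. For large $d$, the density of $T_\sigma$ is therefore at most $Cd^{-1/2}$ everywhere and at least $cd^{-1/2}$ on $[-\sqrt v,\sqrt v]$. This gives $\norm{\chi_{\sigma,z}}^2\le Cd^{-1/2}$.

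Let $l\ge1$ and $W=U_{z'}-U_z$. Then $\E W^2\asymp l/D$ and $\E W^4\le C(l/D)^2$. By the Paley--Zygmund inequality, $W^2\ge cl/D$ with probability at least $c$. Since $\E U_z^2\le1$, there is a constant $A$ such that this event and $\{|U_z|\le A\}$ occur together with probability at least $c$. Condition on the second block. If $|U_z|\le A$ and $d$ is large, $T_\sigma+U_z$ has density at least $cd^{-1/2}$ on $[-1,1]$. Both lower bounds in (ii) now follow from $\int_{-1}^1\chi^2>0$ and
\[
\int_{-1}^1\bigl(\chi(t+y)-\chi(t)\bigr)^2\,dt\ge c\min(1,y^2).
\]
To check the last inequality, note that $\chi$ is analytic and not periodic, so the integral is positive for $y\ne0$. It is asymptotic to $y^2\int_{-1}^1(\chi')^2$ at zero and tends to $\int_{-1}^1\chi^2$ at infinity.

\paragraph{Correlations.}
Say that $w\in\ell^2$ is aligned with $\sigma$ if more than $7d/8$ of the numbers $\sigma_jw_j$, $j\le d$, are positive, or more than $7d/8$ are negative. A vector is aligned with at most one element of $\mathcal S$. Indeed, two such elements would agree, up to a global sign, in more than $3d/4$ places.

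Suppose that $w$ is not aligned with $\sigma$. For $1\le|u|\le2$ and $\lambda\in\R$, at least $d/8$ indices $j\le d$ satisfy $u\lambda\sigma_jw_j\ge0$. For these indices $|u\sigma_j+\lambda j^{-s}w_j|\ge1$. Expand $\chi$ as a Fourier integral and use independence and \eqref{eq:char}. This gives
\begin{equation}\label{eq:corr}
\sup_{\lambda\in\R}\bigl|\E\bigl[\chi_{\sigma,z}\,e^{\mathrm i\lambda\ip wH}\bigr]\bigr|\le Ce^{-cd}.
\end{equation}
The direction of $\chi_{\sigma',z'}$ is aligned with $\sigma'$, hence not with $\sigma$. Expanding this function as a Fourier integral proves (iii).

An atom $\psi_{\theta,N}$ can be written as $f(\ip wH)$, where $|w|\le1$ and $f$ is $1$-Lipschitz and bounded by $1$. Multiply $f$ by a fixed smooth cutoff equal to one on $[-K,K]$. The product and its derivative have $L^2(\R)$ norms at most $C$, so its Fourier transform has $L^1$ norm at most $C$. Hence \eqref{eq:corr} proves (iv).
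\end{proof}

\subsection{Resolution, width, and sample size}

Let $\mathcal M(N,m,n)=\inf_{\widehat f}\sup\E\norm{\widehat f-f_\star}^2$. The supremum is over laws of $(X,Y)$ with $X\sim\mu$, $|Y|\le B$ and $f_\star\in\Cl_{\infty,V}$. The infimum is over all estimators that output a network $\sum_{i\le m}a_i\psi_{\theta_i,N}$ with $\sum_i|a_i|\le V$. The estimator may know $\mu$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
For every regular law, all $N,m,n\ge1$ and $V\le B\le V\sqrt n$,
\begin{equation}\label{eq:minimax}
\boxed{\
\mathcal M(N,m,n)\asymp\frac{V^2}{N^{2s}}
+\frac{V^2}{m\,(\log(2+m))^{2s+\frac32}}
+\frac{BV}{\sqrt n\,(\log(2+n_*))^{s+\frac14-\frac1{4s}}}.\ }
\end{equation}
Up to a constant, the third term is a lower bound for all estimators, whether or not they output networks.
\end{theorem}

\begin{proof}
Here $G\asymp B$ and $n_*\ge1/4$, so $G^2/n$ is dominated by the third term. The upper bound follows by integrating \eqref{eq:main} over $\delta$ and using Lemma~\ref{lem:trunc}.

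For $f\in\Cl_{\infty,V}$, let $P_f$ be the law with $X\sim\mu$, $Y\in\{\pm B\}$ and $\E[Y\mid X]=f(X)$. We prove the three lower bounds separately.

\paragraph{Resolution.}
By Lemma~\ref{lem:relu} and the identity $t=t_+-(-t)_+$, the function $f=cVh_{N+1}$ belongs to $\Cl_{\infty,V}$. It is orthogonal to every square-integrable function of $H_N$, and $\norm f^2\ge cV^2N^{-2s}$.

\paragraph{Width.}
Let $d=\lceil C_1\log(2+m)\rceil$. For large $C_1$ we have $d\ge d_0$ and $|\mathcal S|\ge2m$, and $m^2e^{-cd}$ is an arbitrarily small multiple of $\tau d^{-1/2}$. Choose members $\chi_1,\dots,\chi_{2m}$ of the family with distinct $\sigma\in\mathcal S$, and set
\[
f=\frac{c_0V\tau}{2m}\sum_{i=1}^{2m}\chi_i\in\Cl_{\infty,V}.
\]
Let $u$ be any admissible network. By Lemma~\ref{lem:family}(iv), at least $m$ of the $\chi_i$ have correlation at most $Ce^{-cd}$ with every neuron of $u$. Let $g$ be the sum of $m$ of them. By (ii) and (iii),
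\[
\norm g^2\le Cmd^{-1/2},\qquad
\ip{f-u}g_\mu\ge cV\tau d^{-1/2}-CVme^{-cd}\ge cV\tau d^{-1/2}.
\]
Cauchy--Schwarz gives $\norm{f-u}^2\ge cV^2\tau^2d^{-1/2}/m=cV^2d^{-2s-3/2}/m$.

\paragraph{Sample size.}
Let
\[
d=\lceil C_1\log(2+n_*)\rceil,\qquad
k=\bigl\lceil C_2\sqrt{n_*}\,\tau d^{-1/4}D^{-1/2}\bigr\rceil,\qquad
r^2=\frac{V^2\tau^2d^{-1/2}}k ,
\]
with $C_1$ and $C_2$ large. First assume that $n_*$ exceeds a constant $n_0$, so that the number inside the second ceiling lies in $[1,n_*]$. Choose distinct $\sigma^1,\dots,\sigma^k\in\mathcal S$. For $\mathbf z=(z^1,\dots,z^k)\in\{\pm1\}^{kD}$, set
\[
f_{\mathbf z}=\frac{c_0V\tau}k\sum_{i=1}^k\chi_{\sigma^i,z^i}\in\Cl_{\infty,V}.
\]
By the Gilbert--Varshamov bound, there are at least $e^{kD/8}$ vectors $\mathbf z$ that differ pairwise in at least $kD/4$ places. As before, the choice of $C_1$ makes the cross terms in Lemma~\ref{lem:family}(iii) negligible. Part (ii) then gives, for distinct vectors in this set,
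\[
\norm{f_{\mathbf z}}^2\le Cr^2,\qquad \norm{f_{\mathbf z}-f_{\mathbf z'}}^2\ge cr^2 ,
\]
with constants independent of $C_2$. The Kullback--Leibler divergence is at most the chi-square divergence, so $\mathrm{KL}(P_f\,\|\,P_0)\le\norm f^2/B^2$. For $\mathbf z$ uniform on our set, the mutual information between $\mathbf z$ and the sample is therefore at most $Cnr^2/B^2\le CkD/C_2^2$. Choose $C_2$ so that this is at most $kD/32$. By Fano's inequality, every estimator has worst-case risk at least
\[
cr^2\asymp\frac{V^2}{\sqrt{n_*}}\,\tau d^{-1/4}\sqrt D\asymp\frac{BV}{\sqrt n}\,d^{-s-\frac14+\frac1{4s}}.
\]
If $1/4\le n_*\le n_0$, increase $n$ until $n_*\in(n_0,n_0+1]$. This cannot increase the minimax risk. It gives the lower bound $cV^2\ge cBV/\sqrt n$, which suffices.
\end{proof}

\begin{remark}[Optimal balance]
Let $s=1$ and fix $V\le B$. The best possible risk is then of order $1/(\sqrt n\log n)$. Within the budget $V$, the smallest resolution and width that attain it are $N\asymp n^{1/4}(\log n)^{1/2}$ and $m\asymp n^{1/2}(\log n)^{-5/2}$. For comparison, \eqref{eq:old} suggests $N\asymp m\asymp\sqrt n$.
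\end{remark}

\subsection{A computational limitation}

A statistical query with tolerance $t$ is a function $\phi(x,y)$ with values in $[-1,1]$. It may be answered by any number within $t$ of $\E\phi(X,Y)$. The standard orthogonality argument \cite{blum,szorenyi}, used for shallow networks in \cite{dkkz}, applies to our family.

\begin{proposition}[Statistical queries]\label{prop:sq}
Let $V\le B$, and let an algorithm make at most $Q\ge2$ queries with tolerance $1/Q$. For some $f\in\Cl_{\infty,V}$ and some valid answers under $P_f$, its output has expected squared error at least $cV^2(\log Q)^{-2s-3/2}$.
\end{proposition}

\begin{proof}
Let $d=\lceil C_1\log Q\rceil$ with $C_1$ large. Take $8Q^3$ targets $f_i=c_0V\tau\chi_{\sigma^i,z}$ with distinct $\sigma^i\in\mathcal S$. By Lemma~\ref{lem:family}, their squared distances are at least $cV^2d^{-2s-3/2}$, and their Gram matrix has norm at most $2B^2$.

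Fix the internal randomness and answer every query as under $P_0$. On $y=\pm B$ a query has the form $\phi_0(x)+y\phi_1(x)/B$ with $|\phi_1|\le1$. The answer is valid for $f_i$ unless $|\ip{\phi_1}{f_i}_\mu|>B/Q$. Since $\sum_i\ip{\phi_1}{f_i}_\mu^2\le2B^2$, each query excludes at most $2Q^2$ targets. The output is closer than half the separation to at most one target. So at least half of the targets are consistent with all answers and are estimated with the stated error. Average over the internal randomness.
\end{proof}

\section{Hilbert-valued responses}\label{sec:hilbert}

Let $\Y$ be a separable Hilbert space. As in \cite{bfm}, let $\Cl^{\Y}_{N,V}$ consist of the maps $\int\psi_{\theta,N}\,v(\theta)\,d\nu(\theta)$, where $\nu\ge0$ has mass at most $V$ and $|v(\theta)|_\Y\le1$. Let $\widehat F_{m,N}$ be the $m$th fully-corrective forward iterate over this class. It satisfies \eqref{eq:fw} with $T=m$; see \cite[Section~10]{bfm}. Norms now refer to $L^2(\mu;\Y)$ and its empirical version.

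We use Talagrand's comparison inequality \cite[Chapter~2]{talagrand}. It states that if $0\in T\subset\R^n$, $W_0=0$, and each increment $W_t-W_{t'}$ has sub-Gaussian norm at most $A|t-t'|$, then $\E\sup_T|W_t|\le CA\,\E\sup_T|\ip gt|$.

\begin{theorem}[Hilbert-valued greedy learning]\label{thm:hilbert}
Suppose that $|Y|_\Y\le B$ and that the regression function $F_\star$ belongs to $\Cl^\Y_{\infty,V}$. With $\fb$ as in Theorem~\ref{thm:main},
\[
\E\norm{\widehat F_{m,N}-F_\star}^2\le C\Bigl(V^2\kappa_N^2+\frac{V^2}m+\frac{GV\fb(n_*)}{\sqrt n}+\frac{G^2}n\Bigr),
\]
where $C$ does not depend on $\Y$.
\end{theorem}

\begin{proof}
Let $M$ and $W$ be the dimension and the complexity bound given by Theorem~\ref{thm:decomp} for $d=d(n_*)$. Put $U=\widehat F_{m,N}-F_\star$ and $e_i=Y_i-F_\star(X_i)$. Let $F_N$ be obtained by truncating the atoms of $F_\star$. By \eqref{eq:fw},
\[
\norm U_n^2\le2\ip eU_n+\bigl[R_n(F_N)-R_n(F_\star)\bigr]+\frac{16V^2}{m+3}.
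\]
The bracket has expectation $\norm{F_N-F_\star}^2\le V^2\kappa_N^2$. Let $Q$ be the orthogonal projection of $\R^n$ whose kernel consists of the sample values of $E_d$, and let it act on $\Y^n$. By Lemma~\ref{lem:relu},
\[
2\ip eU_n\le\frac12\norm U_n^2+2\norm{(I-Q)e}_n^2+\frac{8V}n\sup_\theta\Bigl|\sum_i(Qr_\theta)_i\,e_i\Bigr|_\Y .
\]
Given the inputs, the $e_i$ are independent, centered and bounded by $2B$. Hence $\E\norm{(I-Q)e}_n^2\le4B^2M/n$. By the bounded-differences inequality, $|\sum_it_ie_i|_\Y$ has sub-Gaussian norm at most $CB|t|$. The triangle inequality then controls the increments of this process. By the comparison inequality and Jensen's inequality, the supremum has expectation at most $CB\sqrt n\,W$. Therefore
\[
\E\norm U_n^2\le C\Bigl(V^2\kappa_N^2+\frac{V^2}m+\frac{BVW}{\sqrt n}+\frac{B^2M}n\Bigr).
\]

To pass to the population norm, let $\Xi=\sup_{u\in\Cl_{\infty,1}}(\norm u^2-2\norm u_n^2)\ge0$. Proposition~\ref{prop:local} with zero responses gives $\E\Xi\le C(W/\sqrt n+(M+1)/n)$. A truncated atom is an untruncated atom multiplied by a factor in $[0,1]$. So $U=\int\psi_{\theta,\infty}v\,d\nu$ with $|v|_\Y\le1$ and $\nu$ of mass at most $2V$. For $y\in\Y$, homogeneity gives
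\[
\norm{\ip Uy_\Y}^2\le2\norm{\ip Uy_\Y}_n^2+\Xi\Bigl(\int|\ip vy_\Y|\,d\nu\Bigr)^2 .
\]
Average over a standard Gaussian vector $y$ in a finite-dimensional subspace, and let the subspace increase to $\Y$. This yields $\norm U^2\le2\norm U_n^2+4V^2\Xi$. Finally, bound the terms in $M$ and $W$ as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section*{Discussion and Conclusion}

\paragraph{What is sharp and what is not.}
For every regular law and $V\le B\le V\sqrt n$, Theorem~\ref{thm:minimax} determines the risk up to constants. Its width bound concerns networks that respect the variation budget. For the worst law under a polynomial envelope, a gap remains: our upper and lower bounds differ by a factor $(\log m)^{1/2}$ in the width term and $(\log n)^{1/4}$ in the sampling term. We do not know which side is correct.

\paragraph{The role of deletion.}
The optimal sampling rate is already attained by the estimator of \cite{bfm}. Deletion is used only for the width term, and it raises the number of oracle calls from $m$ to $m^2$. We have not determined whether $m$ forward steps alone attain the optimal width rate.

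\paragraph{Computation.}
Like \eqref{eq:old}, our upper bounds assume an exact neuron oracle. Proposition~\ref{prop:sq} shows that, in the statistical-query model, the difficulty belongs to the learning problem itself. With polynomially many queries of inverse-polynomial tolerance, no method achieves more than a polylogarithmic rate.

\paragraph{Conclusion.}
Every square-summable envelope allows squared error $o(1/m)$ in the width and $o(n^{-1/2})$ in the sample size. For polynomial envelopes the gain is a power of a logarithm. Under a regular law this power is determined by the kink of the activation, and a single greedy procedure attains it for every $s>1/2$.

\end{document}
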